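\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\vol}{\mathrm{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Uncharacterizability of Distribution Learning\\
-- a short proof by counting outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lechner and Ben-David proved that no dimension bounds the sample complexity of
learning classes of distributions, and that no countable list of finitely
witnessed properties characterizes their learnability. We give a short,
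self-contained proof of both results, in the realizable and the agnostic case.
It uses two observations. A class with uniformly small tails is learned by the
empirical distribution. And a learner that sees $m$ points of $\{0,\dots,n\}$
has at most $(n+1)^m$ possible outputs, which for large $n$ is too few to
approximate an $n$-dimensional simplex. The proof needs no hypothesis selection
theorem and no no-free-lunch argument. It applies to every agnostic
approximation factor $\alpha\ge 1$, where the original statement has $\alpha=3$.
\end{abstract}

\section{Introduction}

In binary classification, a single integer, the VC-dimension, tells us both
whether a class is PAC learnable and how many examples suffice to learn it
\cite{BEHW}. Whether classes of probability distributions have a similar
parameter was asked, for example, by Diakonikolas
\cite[Open Problem 1.5.1]{Dia}.

Ben-David, Hrube\v{s}, Moran, Shpilka and Yehudayoff \cite{BHMSY} showed, by
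set-theoretic means, that a learning task can fail to have such a dimension.
Lechner and Ben-David \cite{LB23,LB24} then proved that distribution learning
has none. They later treated scale-sensitive dimensions as well \cite{LB26},
and Hanneke et al.\ \cite{HMPSW} obtained analogous results for learning with
multiple correct answers.

The main result of \cite{LB23} excludes two kinds of characterization of
distribution learning:
\begin{enumerate}
\item quantitative ones, which bound the sample complexity of a class in terms
of one parameter (Theorem 3 and Corollary 1 there);
\item qualitative ones, which only decide learnability, on the basis of finite
evidence (Theorem 4 there).
\end{enumerate}
This paper gives a simpler proof of these statements.

\subsection{Relation to the earlier proof}

We keep the strategy of \cite{LB23}, which is to place harder and harder classes
closer and closer to a point mass and to take their union. The idea of
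collecting one finite witness at each distance from the point mass is also
theirs. We change the building blocks, from mixtures with uniform distributions
to full simplices, and we replace both of the estimates.

\begin{itemize}
\item \emph{Upper bound.} In \cite{LB23} the union is approximated by a finite
class, which is learned by quoting the hypothesis selection theorem of
\cite[Chapter 6]{DL}. The same theorem is used again to show that learnability is
closed under finite unions. Here the learner returns the empirical distribution,
and the analysis is Markov's inequality.

\item \emph{Lower bound.} In \cite{LB23} one builds, for each sample, an
involution on the possible targets that preserves the likelihood of the sample.
One then averages over targets and samples, and converts the expected error
into a failure probability. Here we compare the volume of a ball with that of a
simplex. This gives a target on which the learner fails for \emph{every}
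sample, so there is no probability to estimate.
\end{itemize}
Each theorem follows from the two estimates in one paragraph, without the
general criteria of \cite{LB23} on cofinality and on approximation of classes.

Neither tool is new. Splitting the error of the empirical distribution into a
head and a tail is standard, and sharper bounds of this kind appear in
\cite{BK,CKW}. That the outputs of a learner form a cover of its class goes back
to Benedek and Itai \cite{BI}. Harms and Yoshida \cite{HY} use this fact in the
form we need, by counting all samples over a finite domain. Estimating covering
numbers by volume is classical \cite{KT}. Our contribution is to observe that
these tools suffice for the whole result.

\subsection{Paper Outline}

Section~\ref{sec:setup} fixes the learning model, and Section~\ref{sec:notions}
recalls the notions of characterization. Section~\ref{sec:main} contains the
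theorems and their complete proofs, which use no cited result.
Section~\ref{sec:variants} extends them to some variants of the model, and
Section~\ref{sec:discussion} discusses the scope of the argument.

\section{Setup}\label{sec:setup}

Let $\N=\{0,1,2,\dots\}$, and let $\Delta(\N)$ be the set of probability
distributions on $\N$, with the total variation distance
\[
\TV(p,q)=\sup_{B\subseteq\N}\bigl(p(B)-q(B)\bigr)
        =\frac12\sum_{x\in\N}|p(x)-q(x)|.
\]
A \emph{class} is a nonempty set $\Q\subseteq\Delta(\N)$, and
$\opt(\Q,p)=\inf_{q\in\Q}\TV(p,q)$. A \emph{learner} is a function
$\A:\bigcup_m\N^m\to\Delta(\N)$. Its outputs need not lie in the class.

\begin{definition}[PAC learning of a distribution class]
Fix $\alpha\ge1$, and let $\epsilon,\delta\in(0,1)$. A learner $\A$
\emph{$(\epsilon,\delta)$-succeeds} on $\Q$ at sample size $m$ if
\[
\mathbb{P}_{S\sim p^m}\bigl[\TV(\A(S),p)>\alpha\cdot\opt(\Q,p)+\epsilon\bigr]
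\le\delta
\]
for every target $p$. The targets are all $p\in\Delta(\N)$ in the
\emph{$\alpha$-agnostic} case, and all $p\in\Q$ in the \emph{realizable} case.

The class $\Q$ is \emph{learnable} if there is a learner that, for every
$\epsilon$ and $\delta$, $(\epsilon,\delta)$-succeeds at all large enough sample
sizes. The \emph{sample complexity} $m_\Q(\epsilon,\delta)$ is the least $m_0$
such that some learner $(\epsilon,\delta)$-succeeds at all sizes $m\ge m_0$. It
is $\infty$ if there is no such $m_0$.
\end{definition}

Among these requirements, $1$-agnostic learning is the strongest and realizable
learning is the weakest. We prove the upper bound for the former and the lower
bound for the latter, so one argument covers all cases.

\section{Notions of characterization}\label{sec:notions}

The definitions in this section are those of \cite{LB23}.

\subsection{Quantitative characterization}

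\begin{definition}\label{def:dim}
A \emph{weak sample complexity dimension} is a map $d$ from classes to
$\N\cup\{\infty\}$ that is finite exactly on the learnable classes, and for
which there is a function $f:\N\times(0,1)^2\to\N$ with
\[
m_\Q(\epsilon,\delta)\le f(d(\Q),\epsilon,\delta)
\qquad\text{for all learnable $\Q$ and all $\epsilon,\delta\in(0,1)$.}
\]
\end{definition}

\begin{definition}
A \emph{real-valued} weak sample complexity dimension is defined in the same
way, except that the finite values of $d$ and the first argument of $f$ range
over $\R$. It is \emph{monotonic} if $d(\Q)\le d(\Q')<\infty$ implies
$f(d(\Q),\frac1k,\frac17)\le f(d(\Q'),\frac1k,\frac17)$ for all large enough
integers $k$.
\end{definition}

\subsection{Qualitative characterization}

\begin{definition}
A \emph{finitary characterization} of learnability is a countable set $W$ of
properties of classes that meets two conditions.
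\begin{enumerate}
\item The classes that have every property in $W$ are exactly the non-learnable
ones.
\item If a class $\Q$ has a property $\varphi\in W$, then there is a finite
\emph{witness} $F\subseteq\Q$ such that every class containing $F$ has
$\varphi$.
\end{enumerate}
\end{definition}

In \cite{LB23} the properties are given by first-order formulas. We will not
need that restriction.

\section{Impossibility of Characterizing Distribution Learning}\label{sec:main}

Each of the following statements holds in the realizable case, and in the
$\alpha$-agnostic case for every $\alpha\ge1$. The realizable and $3$-agnostic
cases are the results of \cite{LB23}.

\begin{theorem}\label{thm:dim}
Distribution learning over $\N$ has no weak sample complexity dimension.
\end{theorem}

\begin{corollary}\label{cor:real}
It has no monotonic real-valued weak sample complexity dimension either.
\end{corollary}

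\begin{theorem}\label{thm:fin}
Learnability of classes of distributions over $\N$ has no finitary
characterization.
\end{theorem}

One construction serves for all three. For integers $k,n\ge1$, and for a
sequence $\bar n=(n_1,n_2,\dots)$ of positive integers, let
\[
P_{k,n}=\Bigl\{q\in\Delta(\N):\ q(\{0,\dots,n\})=1,\ \ q(0)\ge1-\tfrac1k\Bigr\},
\qquad
\Q_{\bar n}=\bigcup_{k\ge1}P_{k,n_k}.
\]
We first show that $\Q_{\bar n}$ is learnable, however fast $\bar n$ grows.

\begin{lemma}\label{lem:upper}
For every $\bar n$, the empirical distribution is a $1$-agnostic learner for
$\Q_{\bar n}$.
\end{lemma}

\begin{proof}
Given $\epsilon$, choose an integer $N>\max\{n_k:k\le2/\epsilon\}$, and let $T$
be the complement of $\{0,\dots,N-1\}$. A member of $P_{k,n_k}$ gives $T$ mass
$0$ if $k\le2/\epsilon$, and mass at most $1/k<\epsilon/2$ otherwise. Hence
$p(T)\le\opt(\Q_{\bar n},p)+\epsilon/2$ for every $p\in\Delta(\N)$.

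Let $\hat p$ be the empirical distribution of $S\sim p^m$, and let
$Z=\sum_{x<N}|p(x)-\hat p(x)|$. Every set $B$ satisfies
$p(B)-\hat p(B)\le p(T)+Z$, so
\[
\TV(\hat p,p)\le\opt(\Q_{\bar n},p)+\epsilon/2+Z .
\]
Each $\hat p(x)$ has mean $p(x)$ and variance at most $1/(4m)$, so
$\mathbb{E}Z\le N/(2\sqrt m)$. By Markov's inequality,
$\mathbb{P}[Z>\epsilon/2]\le\delta$ whenever $m\ge N^2/(\epsilon\delta)^2$.
\end{proof}

Next we show that a single block can make the sample complexity as large as we
like.

\begin{lemma}\label{lem:lower}
For all $k\ge1$ and $m\in\N$ there is an $n\ge1$ such that every class
$\Q\supseteq P_{k,n}$ has $m_\Q(\frac1{8k},\delta)>m$ for all $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
Take $n$ with $2^n>(n+1)^m$. The map $\pi(q)=(q(1),\dots,q(n))$ sends $P_{k,n}$
onto the simplex
\[
\Sigma=\{v\in\R^n:\ v_1,\dots,v_n\ge0,\ \ v_1+\dots+v_n\le1/k\}.
\]
An $\ell_1$-ball of radius $\frac1k$ is made of $2^n$ copies of $\Sigma$, one in
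each orthant. So an $\ell_1$-ball of radius $\frac1{4k}$ has volume
$4^{-n}\cdot2^n\,\vol(\Sigma)=2^{-n}\,\vol(\Sigma)$.

Let $\A$ be any learner. Consider the closed $\ell_1$-balls of radius
$\frac1{4k}$ around the points $\pi(\A(S))$, for $S\in\{0,\dots,n\}^m$. There
are fewer than $2^n$ of them, so they do not cover $\Sigma$. Thus some
$q\in P_{k,n}$ satisfies
\[
\TV(\A(S),q)\ \ge\ \tfrac12\,\|\pi(\A(S))-\pi(q)\|_1\ >\ \tfrac1{8k}
\qquad\text{for all }S\in\{0,\dots,n\}^m .
\]
Since $q$ is supported on $\{0,\dots,n\}$, the learner fails on the target
$q\in\Q$ with probability one at sample size $m$.
\end{proof}

It remains to choose the sequence $\bar n$.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Suppose that $d$ and $f$ are as in Definition~\ref{def:dim}. For each $k\ge1$,
let $n_k$ be given by Lemma~\ref{lem:lower} with
$m=f(k-1,\frac1{8k},\frac17)$. The class $\Q=\Q_{\bar n}$ is learnable by
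Lemma~\ref{lem:upper}, so $d(\Q)$ is finite. For $k=d(\Q)+1$, the inclusion
$P_{k,n_k}\subseteq\Q$ gives
$m_\Q(\frac1{8k},\frac17)>f(d(\Q),\frac1{8k},\frac17)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Suppose that $d$ is such a dimension, with bound $f$. Choose finite values
$r_1,r_2,\dots$ of $d$ such that every finite value of $d$ is at most some
$r_j$. (Repeat the largest finite value if there is one, and otherwise approach
the supremum.) Let $n_k$ be given by Lemma~\ref{lem:lower} with
$m=M_k:=\max_{j\le k}f(r_j,\frac1{8k},\frac17)$. The class $\Q=\Q_{\bar n}$ is
learnable, so $d(\Q)\le r_j$ for some $j$. By monotonicity, every large enough
$k\ge j$ gives the contradiction
\[
M_k<m_\Q(\tfrac1{8k},\tfrac17)\le f(d(\Q),\tfrac1{8k},\tfrac17)
\le f(r_j,\tfrac1{8k},\tfrac17)\le M_k. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
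Suppose that $W$ is a finitary characterization. It is nonempty because
learnable classes exist, so we can list it as $\varphi_1,\varphi_2,\dots$, with
repetitions if necessary. By Lemma~\ref{lem:lower}, the class
$\bigcup_{n}P_{k,n}$ is not learnable, so it contains a finite witness for
$\varphi_k$. The union is increasing, so this witness lies in $P_{k,n_k}$ for
some $n_k$. The resulting class $\Q_{\bar n}$ contains a witness for every
$\varphi_k$ and is therefore not learnable. This contradicts
Lemma~\ref{lem:upper}.
\end{proof}

\section{Impossibility for Variants of the Learning Task}\label{sec:variants}

The three statements also hold under each of the following changes to the model.
In each case it is enough to check the two lemmas.

\paragraph{General domains.}
Let the domain be any infinite measurable space whose points are measurable, and
identify a countably infinite subset of it with $\N$. The proofs of both lemmas
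apply as written, with $T$ the complement of $\{0,\dots,N-1\}$ in the whole
domain.

\paragraph{Proper learners.}
Suppose that outputs must belong to the class. Lemma~\ref{lem:lower} is
unaffected. In Lemma~\ref{lem:upper}, return some $h\in\Q_{\bar n}$ with
$\TV(h,\hat p)\le\opt(\Q_{\bar n},\hat p)+1/m$. By the triangle inequality, with
probability at least $1-\delta$,
\[
\TV(h,p)\le\opt(\Q_{\bar n},p)+2\,\TV(\hat p,p)+\tfrac1m
\le3\,\opt(\Q_{\bar n},p)+2\epsilon+\tfrac1m .
\]
This covers proper learning in the realizable case and for every $\alpha\ge3$.

\paragraph{Randomized learners.}
In Lemma~\ref{lem:lower}, draw $\pi(q)$ uniformly from $\Sigma$. For each value
of the learner's random seed, the balls cover at most a fraction
$(n+1)^m2^{-n}$ of $\Sigma$. By Fubini's theorem, the learner succeeds on some
target with probability at most $(n+1)^m2^{-n}$. This is below $6/7$ for large
$n$, which gives the lemma for $\delta=1/7$, the only value we need.

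\paragraph{Countable classes.}
In Lemma~\ref{lem:lower}, the uncovered part of $\Sigma$ is nonempty and
relatively open, so it contains a rational point. We may therefore restrict
$P_{k,n}$ to distributions with rational masses. Hence no characterization of
either kind exists even if it is only required to be correct on countable
classes.

\section{Discussion}\label{sec:discussion}

Counting outputs shows that $P_{k,n}$ requires at least $n/\log_2(n+1)$ examples
at accuracy $\frac1{8k}$. This is weaker, by a logarithmic factor, than the
linear lower bound in \cite{LB23}. The loss does not affect the theorems,
because each $n_k$ is chosen after the proposed characterization is fixed. Any
lower bound that tends to infinity with $n$ would do. For the same reason, the
upper bound only has to be finite. What matters is that learnable classes can
have arbitrarily slow rates, a phenomenon close to the classical slow
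convergence theorems of density estimation \cite{Dev}.

We have not reproved the further results of \cite{LB23} on polynomial
learnability, classification and real-valued learning, nor the scale-sensitive
result of \cite{LB26}. Our argument defeats each candidate value of a dimension
at a different accuracy, so it says nothing about a dimension that may depend on
the accuracy.

\begin{thebibliography}{99}

\bibitem{BHMSY}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka and A.~Yehudayoff.
Learnability can be undecidable.
\emph{Nature Machine Intelligence}, 1:44--48, 2019.

\bibitem{BI}
G.~M. Benedek and A.~Itai.
Learnability with respect to fixed distributions.
\emph{Theoretical Computer Science}, 86(2):377--389, 1991.

\bibitem{BK}
D.~Berend and A.~Kontorovich.
A sharp estimate of the binomial mean absolute deviation with applications.
\emph{Statistics \& Probability Letters}, 83(4):1254--1259, 2013.

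\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{CKW}
D.~Cohen, A.~Kontorovich and G.~Wolfer.
Learning discrete distributions with infinite support.
\emph{NeurIPS}, 2020. arXiv:2004.12680.

\bibitem{Dev}
L.~Devroye.
On arbitrarily slow rates of global convergence in density estimation.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 62:475--483, 1983.

\bibitem{DL}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem{Dia}
I.~Diakonikolas.
Learning structured distributions.
In \emph{Handbook of Big Data}, pages 267--283. Chapman and Hall/CRC, 2016.

\bibitem{HMPSW}
S.~Hanneke, F.~Mansouri, A.~F. Pour, A.~Shaeiri and K.~Wang.
PAC learning with multiple correct answers.
arXiv:2611.05133, 2026.

\bibitem{HY}
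N.~Harms and Y.~Yoshida.
Downsampling for testing and learning in product distributions.
arXiv:2007.07449, 2020.

\bibitem{KT}
A.~N. Kolmogorov and V.~M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces.
\emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{LB23}
T.~Lechner and S.~Ben-David.
Impossibility of characterizing distribution learning -- a simple solution to a
long-standing problem.
arXiv:2304.08712, 2023.

\bibitem{LB24}
T.~Lechner and S.~Ben-David.
Inherent limitations of dimensions for characterizing learnability of
distribution classes.
\emph{COLT}, PMLR 247:3353--3374, 2024.

\bibitem{LB26}
T.~Lechner and S.~Ben-David.
No scale sensitive dimension for distribution learning.
\emph{ALT}, PMLR 313, 2026.

\end{thebibliography}
\end{document}
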